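\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{\LARGE \bf The Number of Sign Patterns of Inverse Doubly-Nonnegative Matrices with a Given Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an invertible doubly-nonnegative matrix has a bipartite graph, the sign pattern of its inverse depends on the graph alone. We determine how many sign patterns other graphs can allow. A graph with $n$ vertices and $m$ edges allows at most $(Cn^2/m)^{3m/2}$. For fixed $\eta>0$ and $n^{1+\eta}\le m\le\binom n2$, this is sharp up to the value of the constant $C$, even for graphs obtained by adding one edge to a bipartite graph. The upper bound also implies that almost every feasible sign pattern is realized only by matrices with $\Omega(n^2)$ nonzero entries.
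\end{abstract}

\noindent {\bf Keywords and Subject Classifications:} positive matrices and their generalizations (15B48), sign pattern matrices (15B35), semialgebraic sets (14P10)

\section{Introduction and Problem Formulation}

A symmetric matrix is doubly nonnegative if it is positive semidefinite and has no negative entry. Fiedler \cite{fiedler} studied the signs in the inverse of such a matrix when all its entries are positive. Roy and Xue \cite{royxue} allowed zero entries. They showed that the inverse sign patterns of irreducible doubly-nonnegative matrices are exactly the symmetric patterns with positive diagonal whose negative entries form a connected graph. They also showed that the pattern is determined when the graph of the matrix is a tree, and asked which other graphs have this property. Shaked-Monderer \cite{shaked} proved that these are the bipartite graphs, and extended both results to three-valued patterns and to completely positive matrices. These results say when a graph allows more than one pattern, but not how many it allows. The best general upper bound that we know of is $(O(n^3/m))^m$ for a graph with $n$ vertices and $m$ edges, which follows from a theorem of Warren \cite{warren}.

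Here, we show that the largest possible number of patterns is
\begin{equation}\label{eq:main}
(n^2/m)^{3m/2}\,e^{O(m)}\qquad\text{for } n^{1+\eta}\le m\le\tbinom n2,
\end{equation}
where $\eta>0$ is fixed and the implied constant depends on $\eta$. The lower bound is attained by a graph that becomes bipartite when one edge is deleted. Thus a single edge can take a graph from one pattern to the maximum allowed by its size, up to the factor $e^{O(m)}$.

Throughout, $A=[a_{ij}]$ is a real symmetric positive-definite $n\times n$ matrix. Its graph has vertices $1,\dots,n$, with distinct $i$ and $j$ adjacent when $a_{ij}\ne0$. As in \cite{royxue}, the sign matrix $S(Q)$ of a real matrix $Q$ has $-$ where $Q$ is negative and $+$ elsewhere. A sign matrix is {\em feasible} if it equals $S(A^{-1})$ for an irreducible doubly-nonnegative $A$. For a connected graph $\Gamma$, let
\[
N(\Gamma)=\#\{S(A^{-1}) : A \text{ is invertible and doubly nonnegative, with graph }\Gamma\}.
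\]
The quantity estimated in (\ref{eq:main}) is the maximum of $N(\Gamma)$ over connected graphs with $n$ vertices and at most $m$ edges.

We address two questions. 1) How large can $N(\Gamma)$ be, and hence how many edges does a typical feasible sign matrix require? 2) Is $N(\Gamma)$ any smaller when $\Gamma$ is nearly bipartite?

\section{Results}

We begin with the upper bound, which does not use nonnegativity.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\Gamma$ have $n$ vertices and $m\ge1$ edges. The inverses of the positive-definite matrices whose graphs are subgraphs of $\Gamma$ have at most $(Cn^2/m)^{3m/2}$ sign patterns, even if $0$ is counted as a third sign. In particular, $N(\Gamma)\le(Cn^2/m)^{3m/2}$ when $\Gamma$ is connected.
\end{theorem}

\begin{proof}
Positive diagonal scaling preserves signs, so we consider only matrices $A(x)=I+\sum_f x_fF_f$. Here $f$ runs over the edges of $\Gamma$, and $F_f$ has ones in the two positions of $f$ and zeros elsewhere. Let $\mathcal V$ be the Zariski closure of $\{A(x)^{-1}:x\in\C^m,\ \det A(x)\neq0\}$. It is an irreducible variety of dimension $m$.

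\step{Step 1: the degree of $\mathcal V$.} We show that
\begin{equation}\label{eq:deg}
\deg\mathcal V\le\bigl(3e^{22}\,n/\sqrt m\bigr)^m,
\end{equation}
using the method of Kazarnovskii \cite{kaz} and Brion \cite{brion} for counting solutions of equations on a reductive group.

Let $X\subset\mathbb P^{n^2}\times\mathbb P^{n^2}$ be the closure of $\{(G,G^{-1}):G\in GL_n(\C)\}$. Let $\mu_d$ be the number of points of $X$ on $n^2-d$ general hyperplanes of the first factor and $d$ general hyperplanes of the second. Take $n^2-m$ hyperplanes cutting out $\{A(x)\}$ in the first factor, and $m$ general hyperplanes in the second. They meet $X$ in at least $\deg\mathcal V$ isolated points. Isolated points persist when the hyperplanes are perturbed, so $\deg\mathcal V\le\mu_m$.

Let $h(p,q)$ be the dimension of the space of functions on $GL_n(\C)$ that are polynomials of degree at most $p$ in $G$ and at most $q$ in $G^{-1}$. This is the bigraded Hilbert function of $X$. By van der Waerden's theorem \cite{vdw}, for large $p,q$ it is a polynomial whose leading form is the left side of (\ref{eq:hilb}) below. The functions in question are matrix coefficients of the representation $(\C\oplus\C^n)^{\otimes p}\otimes(\C\oplus(\C^n)^*)^{\otimes q}$, whose weights lie in
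\[
\Pi(p,q)=\Bigl\{y\in\R^n:\ \sum_i\max(y_i,0)\le p,\ \ \sum_i\max(-y_i,0)\le q\Bigr\}.
\]
So $h(p,q)$ is at most the sum of the squared dimensions of the irreducible representations with highest weight $\lambda\in\Pi(p,q)$. By Weyl's formula, these dimensions are $\prod_{i<j}(\lambda_i-\lambda_j+j-i)/\prod_{k<n}k!$. Scaling $(p,q)$ to infinity gives
\begin{equation}\label{eq:hilb}
\sum_d\mu_d\frac{p^{n^2-d}q^d}{(n^2-d)!\,d!}\le\frac1{n!\prod_{k<n}k!^2}\int_{\Pi(p,q)}\prod_{i<j}(y_i-y_j)^2\,dy
\end{equation}
for all rational, and hence all real, $p,q>0$.

Fix $a>0$, multiply (\ref{eq:hilb}) by $a^{-1}e^{-p-q/a}$, and integrate over $p,q>0$. The left side becomes $\sum_d\mu_da^d$. On the right, the integral becomes one over $\R^n$ with weight $\prod_iw(y_i)$, where $w(y)=e^{-y}$ for $y\ge0$ and $w(y)=e^{y/a}$ for $y<0$. The Laguerre polynomials $L_i(y)=\sum_k\binom ik(-y)^k/k!$ are orthonormal for $e^{-y}$ on $y\ge0$, and $\det[L_{i-1}(y_j)]^2=\prod_{i<j}(y_i-y_j)^2/\prod_{k<n}k!^2$. Andr\'eief's identity (the integral form of the Cauchy--Binet formula) therefore gives
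\[
\sum_d\mu_da^d\le\det\Bigl[\int_\R L_iL_jw\Bigr]_{0\le i,j<n}=\det(I+QHQ^T),
\]
where $Q_{ik}=\binom ik$ and $H_{kl}=\int_0^\infty\frac{y^{k+l}}{k!\,l!}e^{-y/a}dy=\binom{k+l}{k}a^{k+l+1}$.

Since $H$ is a Gram matrix, the Cauchy--Schwarz inequality gives $H\preceq\diag(2^{k+1}H_{kk})\preceq H'$, where $H'=\diag((3a)^{2k+1})$. Also $(Q^TQ)_{kk}\le n^{2k+1}/k!^2$. With $z=3an$, Hadamard's inequality now yields
\[
\mu_ma^m\le\det\bigl(I+H'^{1/2}Q^TQH'^{1/2}\bigr)\le\prod_{k\ge0}\Bigl(1+\frac{z^{2k+1}}{k!^2}\Bigr).
\]
Choose $a$ so that $z=\sqrt m\ge1$. There are at most $7z$ factors with $k\le2ez$, each at most $1+ze^{2z}\le e^{3z}$. Each other factor is at most $1+z4^{-k}$, so their product is at most $e^z$. Hence $\mu_ma^m\le e^{22m}$, which proves (\ref{eq:deg}).

\step{Step 2: one critical point for each pattern.} The set $\Omega=\{x\in\R^m:A(x)\succ0\}$ is open and bounded. Write $b_e(x)$ for the entries of $B=A(x)^{-1}$, where $e$ runs over the $\binom n2$ off-diagonal pairs. Choose one representative $x$ for each three-valued pattern. Take $\delta_e>0$ so small that every nonzero value of $b_e$ at a representative exceeds $2\delta_e$ in modulus. To each pattern attach the subset of $\Omega$ on which, for every $e$,
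\[
b_e\ge2\delta_e,\qquad |b_e|\le\delta_e,\qquad\text{or}\qquad b_e\le-2\delta_e,
\]
according as the sign at $e$ is $+$, $0$ or $-$. These subsets are nonempty, disjoint and closed in $\Omega$. For any $\gamma\in\R^m$, the function $\log\det A(x)-\gamma^Tx$ tends to $-\infty$ at the boundary of $\Omega$, so it has a maximizer on each subset. It suffices to count these maximizers.

For a set $J$ of pairs, put $b_J=(b_e)_{e\in J}$ and
\[
\Phi_J(x,\lambda)=\Bigl(\nabla\log\det A(x)-\sum_{e\in J}\lambda_e\nabla b_e(x),\ b_J(x)\Bigr),\qquad (x,\lambda)\in\Omega\times\R^J.
\]
By Sard's theorem we can choose $\gamma$ and the $\delta_e$ so that the following holds for every $J$ and every $\theta\in\prod_{e\in J}\{\pm\delta_e,\pm2\delta_e\}$: the vector $\theta$ is a regular value of $b_J$, and $(\gamma,\theta)$ is a regular value of $\Phi_J$. At a maximizer, let $J$ be the set of tight constraints. Their gradients are independent. Hence $|J|\le m$, and Lagrange multipliers give a solution of $\Phi_J(x,\lambda)=(\gamma,\theta)$. The Jacobian there is nonsingular, so the solution is isolated even among complex solutions.

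Now $\partial_f\log\det A=\operatorname{tr}(BF_f)$ and $\partial_fB=-BF_fB$. The map $x\mapsto B$ identifies $\{x\in\C^m:\det A(x)\ne0\}$ with an open subset of $\mathcal V$. In the variables $(B,\lambda)\in\mathcal V\times\C^J$, the system consists of $m$ equations of degree at most three and $|J|$ linear equations. By B\'ezout's inequality \cite{heintz}, it has at most $3^m\deg\mathcal V$ isolated solutions. There are at most $(en^2/m)^m$ choices of $J$, and at most $4^m$ choices of $\theta$ for each. The number of patterns is thus at most $(12en^2/m)^m\deg\mathcal V$, and (\ref{eq:deg}) completes the proof.
\end{proof}

The realizations of feasible sign matrices constructed in \cite{royxue} have no zero entries. Theorem \ref{thm:upper} shows that, for almost all sign matrices, the number of nonzero entries can be reduced by at most a constant factor.

\begin{corollary}\label{cor}
There is an absolute constant $c_0>0$ such that, for large $n$, at most a fraction $2^{-n^2/4}$ of the feasible $n\times n$ sign matrices equal $S(A^{-1})$ for a positive-definite $A$ whose graph has at most $c_0n^2$ edges.
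\end{corollary}

\begin{proof}
Put $m=\lfloor c_0n^2\rfloor$ and apply Theorem \ref{thm:upper} to every graph with $m$ edges. This gives at most $(en^2/m)^m(Cn^2/m)^{3m/2}$ sign matrices, which is at most $2^{n^2/8}$ if $c_0$ is small. By \cite[Theorem 1]{royxue}, feasible sign matrices correspond bijectively to connected graphs on $\{1,\dots,n\}$. There are at least $2^{\binom{n-1}2}$ of these.
\end{proof}

{\em Remark 1:} Warren's theorem \cite{warren} bounds the number of sign patterns of $k\ge m$ polynomials of degree at most $d$ in $m$ variables by $(O(dk/m))^m$. Applied to the cofactors of $A(x)$, it exceeds the bound of Theorem \ref{thm:upper} by a factor $m^{m/2}e^{O(m)}$, and gives Corollary \ref{cor} only with $n^2/\log n$ in place of $n^2$. Counting patterns through critical points is the usual route to such bounds. The gain here comes from working on $\mathcal V$, where the critical equations are cubic. Exact formulas for degrees of varieties of inverse matrices are developed by Manivel et al.\ \cite{mmmsv}. \medskip

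We turn to the second question. If the entries of $A^{-1}$ were affine functions of the $m$ edge weights, there would be only $(O(n^2/m))^m$ patterns. The next theorem shows that the larger exponent $3/2$ is correct, and that it already occurs one edge away from a graph with $N(\Gamma)=1$.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c_\eta>0$ such that the following holds whenever $n^{1+\eta}\le m\le\binom n2$. There is a graph $\Gamma$ with $n$ vertices and at most $m$ edges, obtained by adding one edge to a connected bipartite graph, for which
\[
N(\Gamma)\ge(c_\eta n^2/m)^{3m/2}.
\]
This many sign matrices arise already from strictly diagonally dominant nonnegative matrices with graph $\Gamma$.
\end{theorem}

\begin{proof}
Let $D\ge1$ be an integer, let $\ell\ge2$ be even, and put
\[
r=D\ell/2,\qquad T=D\ell^2=2r\ell.
\]
In the end $r^2$ will be close to $m$, and $T$ will be a small multiple of $n$. Steps 1--3 construct a linear system whose input-output matrix takes every small value in at least $(\ell/e)^{r^2}$ ways, each using $r^2$ nonzero feedback gains. Steps 4--5 encode in signs which way was used, together with $r^2$ entries of that matrix to $\ell^2$ levels each. Steps 6--8 pass to doubly-nonnegative matrices. Implied constants in counts of nodes and arcs depend only on $\eta$.

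\step{Step 1: a linear system.} State vectors have coordinates indexed by $-D,\dots,2r$. Put $k_b=(D-b)\ell$ for $0\le b\le D$, and $k_b=D-b$ for $D\le b\le2D$. For $0\le b<2D$, {\em block $b$} is the interval $[k_{b+1},k_b]$. Let $\bar v_b$ be the row vector with entries $1$ at the indices $k_{b+1}\le k<k_b$, entry $-(k_b-k_{b+1})$ at $k_b$, and zeros elsewhere. The $\bar v_b$ are linearly independent, and they annihilate the all-ones vector $\mathbf 1$.

Consecutive blocks share only an endpoint. So there is a row vector $\psi$ with no zero entry whose restriction to each block $b$ is a multiple of $\bar v_b$. Let $\varphi$ be an integer-valued function with $\varphi(k+1)-\varphi(k)=-b$ for $k_{b+1}\le k<k_b$. For small $\eps>0$, put
\[
\tau=\diag(\eps^k),\qquad v=(\psi_k\eps^{\varphi(k)})_k .
\]
The function $\varphi(k)+bk$ attains its minimum exactly on block $b$. Hence there are nonzero scalars $\kappa_b=\kappa_b(\eps)$ such that the row vector $v_b=\kappa_bv\tau^b$ is a polynomial in $\eps$ with value $\bar v_b$ at $\eps=0$. Let $u$ be the orthogonal projection of $\mathbf 1$ onto the common kernel of $v_0,\dots,v_{2D-1}$. It is smooth in $\eps$ near $0$, equals $\mathbf 1$ at $\eps=0$, and satisfies
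\begin{equation}\label{eq:delay}
v\tau^bu=0\qquad(0\le b<2D).
\end{equation}

Given gains $x_{tb}$ for $1\le t\le T$ and $0\le b<D$, a $D\times r$ matrix $W$, and an input $\xi\in\R^r$, consider
\begin{equation}\label{eq:sys}
y_0=(W\xi,\xi,0),\qquad g_t=\sum_{b<D}x_{tb}\,v_by_{t-1},\qquad y_t=\tau(y_{t-1}+ug_t).
\end{equation}
In $y_0$, the input $\xi$ occupies coordinates $0,\dots,r-1$. The output consists of coordinates $-D,\dots,r-1$ of $y_T$. It equals $Z\xi$ for a $(D+r)\times r$ matrix $Z$. Note that $y_t=\tau G_ty_{t-1}$, where $G_t=I+u\sum_bx_{tb}v_b$.

\step{Step 2: schedules.} Place $r$ particles at $0,\dots,r-1$, and move them to $r,\dots,2r-1$ as follows. For $0\le i,j<r$, the particle that starts at $r-1-i$ moves from $a=r-1-i+j$ to $a+1$ in round $i+j$. There are $r^2$ moves in $2r-1$ rounds. The target of each move is vacant at the start of its round, and the pairs $\{a,a+1\}$ in one round are disjoint. So the moves of a round can be made in any order.

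A move from $a$ {\em belongs} to the block $b<D$ with $k_{b+1}\le a<k_b$. Allot $\ell$ consecutive times to each round, leaving the last $\ell$ of the $T$ times idle. A {\em schedule} assigns to each move a time in its round, so that moves belonging to the same block receive different times. If $q$ moves of a round belong to a block, they can be assigned in $\ell!/(\ell-q)!\ge(\ell/e)^q$ ways. There are therefore at least $(\ell/e)^{r^2}$ schedules.

Encode a schedule by setting $c_{tb}=a-k_{b+1}+1\in\{1,\dots,\ell\}$ if a move from $a$, belonging to block $b$, is made at time $t$. Set $c_{tb}=0$ otherwise. We say that the gains {\em follow} the schedule if
\begin{equation}\label{eq:follow}
x_{tb}=0\ \text{ when }c_{tb}=0,\qquad x_{tb}\neq0\ \text{ and }\ |c_{tb}+1/x_{tb}|<\tfrac12\ \text{ when }c_{tb}\ne0 .
\end{equation}
Exactly $r^2$ gains are then nonzero.

\step{Step 3: every schedule produces every small $Z$.} We claim that there is $\eps>0$ such that, for every schedule, every sufficiently small $Z$ is obtained from some $W$ and some gains following that schedule. The idea of producing many real solutions by letting a torus degenerate a problem on a Grassmannian comes from Sottile's work on the real Schubert calculus \cite{sottile}.

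For a set $J$ of $r$ indices, consider the $r$-dimensional subspaces with a basis
\[
e_i+\sum_{k\notin J}z_{ki}e_k\qquad(i\in J).
\]
Collect the coordinates $z_{ki}$ with $k<i$ in $w$ and those with $k>i$ in $s$, and call the subspace $P_J(w,s)$. The Schubert cell $\{P_J(w,0)\}$ is preserved by invertible upper triangular matrices, and $\{P_J(0,s)\}$ is preserved by invertible lower triangular ones. Write $\eps*w$ and $\eps*s$ for the result of multiplying each coordinate $z_{ki}$ by $\eps^{|k-i|}$. Then
\begin{equation}\label{eq:tau}
\tau P_J(\eps*w,s)=P_J(w,\eps*s).
\end{equation}

Fix a schedule, let $J_t$ be the set of occupied positions after time $t$, and consider the equations
\begin{equation}\label{eq:chain}
G_tP_{J_{t-1}}(w_{t-1},\eps*s_{t-1})=P_{J_t}(\eps*w_t,s_t)\qquad(1\le t\le T).
\end{equation}
Here $s_0=0$, and $\eps$ and $w_T$ are parameters. The unknowns are the $w_{t-1}$, the $s_t$, and the gains with $c_{tb}\ne0$; the other gains are zero. The equations are smooth at $\eps=0$, where they separate. Dropping time indices, the $t$th equation becomes
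\begin{equation}\label{eq:local}
GP_J(w,0)=P_{J'}(0,s),\qquad G=I+\mathbf 1\sum_bx_b\bar v_b,
\end{equation}
and its unknowns occur in no other equation. Let $M\subset J$ be the set of positions from which a move is made at time $t$. Then $J'=\pi J$, where $\pi$ is the product of the disjoint transpositions $(a\ \,a+1)$ for $a\in M$. We show that (\ref{eq:local}) has a solution with nonsingular Jacobian at which each unknown gain equals $-1/c_{tb}$.

The leading principal minor of $G$ on the indices up to $a$ is $1+(a-k_{b+1}+1)x_b$ if $k_{b+1}\le a<k_b$ with $b<D$. It is $1$ for all other $a$. At the proposed gains, it vanishes exactly when $a\in M$. Near these gains, Gaussian elimination with $2\times2$ pivots on the pairs $\{a,a+1\}$, $a\in M$, gives a smooth factorization of $G$ into lower unitriangular, invertible block diagonal, and upper unitriangular factors. The upper left entry $\alpha$ of a $2\times2$ pivot is the ratio of the minors at $a$ and $a-1$. It vanishes at the proposed gains, so the upper right entry $\beta$ does not, and the pivot factors as
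\[
\begin{bmatrix}\alpha&\beta\\ \gamma&\delta\end{bmatrix}=
\begin{bmatrix}\beta&0\\ \delta&\gamma-\alpha\delta/\beta\end{bmatrix}
\begin{bmatrix}\alpha/\beta&1\\1&0\end{bmatrix}.
\]
Thus $G=G_-KG_+$ smoothly, where $G_-$ and $G_+$ are invertible lower and upper triangular matrices, and $K$ is the identity except for blocks $\left[\begin{smallmatrix}\alpha_a&1\\1&0\end{smallmatrix}\right]$ on the pairs $\{a,a+1\}$. Each $\alpha_a$ is the corresponding $1+c_{tb}x_b$ times a nonvanishing smooth function. So the $\alpha_a$ can replace the unknown gains as local coordinates.

Since $G_+$ and $G_-$ preserve the two cells, a smooth invertible change of unknowns turns (\ref{eq:local}) into $KP_J(w',0)=P_{J'}(0,s')$. The left side has the basis
\[
e_{\pi i}+\alpha_ie_i+\sum_{k<i,\ k\notin J}w'_{ki}e_{\pi k}\qquad(i\in J),
\]
where the middle term is present only for $i\in M$. The pairs $(\pi k,\pi i)$ occurring here, together with the pairs $(a,a+1)$ for $a\in M$, list each pair $(k',i')$ with $k'<i'$, $k'\notin J'$, $i'\in J'$ exactly once. So the left side is $P_{J'}(w'',0)$, where $w''$ is a rearrangement of the $\alpha_a$ and the entries of $w'$. The equation therefore reads $\alpha_a=0$ for $a\in M$, $w'=0$, $s'=0$. This gives the required nonsingular solution.

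By the implicit function theorem, (\ref{eq:chain}) has a solution depending smoothly on $(\eps,w_T)$ near $(0,0)$, with gains satisfying (\ref{eq:follow}). Fix one $\eps>0$ that is small enough for all schedules. Since $J_0=\{0,\dots,r-1\}$, the array $w_0$ is a $D\times r$ matrix, and we take $W=w_0$. By (\ref{eq:tau}) and (\ref{eq:chain}), as $\xi$ ranges over $\R^r$ the state $y_t$ ranges over $P_{J_t}(w_t,\eps*s_t)$. As $J_T=\{r,\dots,2r-1\}$, it follows that $Z=w_TY$. Here $Y$ is the invertible matrix taking $\xi$ to the coordinates of $y_T$ in $J_T$, and it depends smoothly on $w_T$. The map $w_T\mapsto w_TY$ has invertible derivative at $w_T=0$, so its image contains a neighborhood of $0$. This proves the claim.

\step{Step 4: a small network for the system.} A {\em network} is an acyclic digraph with real arc weights, in which some nodes with no incoming arcs are designated as sources and some nodes as sinks. Each source carries a variable, and every other node carries the weighted sum of its in-neighbors. The {\em transfer} from one node to another is the sum, over the directed paths between them, of the products of the weights.

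Fix an integer $d\ge2/\eta$. We use the following standard form of on-line convolution (cf.\ \cite{hoeven}). A strictly lower triangular Toeplitz matrix of order $q$ is the transfer matrix of a network with $O(q)$ nodes and $O(q^{1+1/d})$ arcs, which has no path from input $i$ to output $j$ unless $i<j$.

To see this, enlarge the order to $p^d$, where $p=\lceil q^{1/d}\rceil$. For each $0\le h<d$, cut the indices into intervals of length $p^h$, and form groups of $p$ consecutive intervals. Each pair $i<j$ lies in different intervals of one group for exactly one $h$. The submatrix for two such intervals is a corner of a circulant of order $2p^h$, which the Fourier transform diagonalizes. Attach one Fourier transform to the inputs of each interval, and one inverse transform to its outputs. Each takes $O(p^h)$ nodes and $O(p^{h+1})$ arcs by the Cooley--Tukey factorization \cite{ct}. Join each interval to each later interval of its group by $2p^h$ arcs, weighted by the eigenvalues of the circulant. This uses $O(p^d)$ nodes and $O(p^{d+1})$ arcs for each $h$. Finally, represent each complex node by two real ones. The same size bounds hold for every Toeplitz matrix, since it is a submatrix of a strictly lower triangular one of twice the order.

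Return to (\ref{eq:sys}), and define
\[
\sigma_j=v\tau^{j-1}y_0+\sum_{1\le i\le j-2D}(v\tau^{j-i}u)\,g_i\qquad(1\le j<T+D).
\]
We have $y_t=\tau^ty_0+\sum_{i\le t}\tau^{t+1-i}ug_i$. So (\ref{eq:delay}) gives $v\tau^by_{t-1}=\sigma_{t+b}$ for $b<D$, and
\begin{equation}\label{eq:mainarcs}
g_t=\sum_{b<D}\kappa_bx_{tb}\,\sigma_{t+b}.
\end{equation}
Create nodes for the coordinates of $\xi$, $y_0$ and $y_T$, and for the $\sigma_j$ and $g_t$. Implement (\ref{eq:mainarcs}) directly, by {\em main arcs} $\sigma_{t+b}\to g_t$. Each schedule uses $r^2$ of the $TD=4r^2$ possible main arcs. The map $\xi\mapsto y_0$ takes $O(Dr)$ arcs, and the term $\tau^Ty_0$ of $y_T$ takes $O(r)$. The contribution of $g$ to $\sigma$ is a strictly lower triangular Toeplitz matrix after a shift of indices by $2D-1$. The contributions of $y_0$ to $\sigma$ and of $g$ to $y_T$ have matrices $[\eps^{\pm kj}]$, up to diagonal scalings. By Bluestein's identity $2kj=k^2+j^2-(k-j)^2$ \cite{blue}, these are Toeplitz up to diagonal scalings. The network thus has
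\begin{equation}\label{eq:size}
O(T)\text{ nodes},\qquad r^2\text{ main arcs},\qquad O(Dr+T^{1+\eta/2})\text{ other arcs}.
\end{equation}

A path from $g_i$ to $\sigma_j$ that avoids main arcs has $j\ge i+2D$, and a main arc $\sigma_j\to g_t$ has $j-D<t\le j$. Hence, even with all possible main arcs present,
\begin{equation}\label{eq:causal}
\text{every nontrivial path from $g_i$ to $g_t$ has }t>i+D.
\end{equation}
In particular, the digraph is acyclic. Let $R_{tj}$ be the transfer from $\sigma_j$ to $g_t$. Only main arcs leave $\sigma_j$, so by (\ref{eq:causal}) a path from $\sigma_j$ to $g_t$ with more than one arc has $t>j$. Consequently
\begin{equation}\label{eq:R}
R_{t,t+b}=\kappa_bx_{tb}\quad(0\le b<D),\qquad R_{tj}=0\quad(j\ge t+D).
\end{equation}

\step{Step 5: reading $Z$ and the schedule from signs.} For each of the $r$ inputs $q$ and each $0\le i<\ell$, add a source with an arc of weight $1$ to input $q$. For each of the first $r$ outputs $p$ and each $0\le i'<\ell$, add a sink with an arc of weight $1$ from output $p$. Using two more nodes and $O(r\ell)$ arcs, add the rank-two matrix $[-\delta(i+\ell i')]$ to the transfers between these sources and sinks. The transfers are now
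\[
Z_{pq}-\delta(i+\ell i').
\]
Let each entry in the first $r$ rows of $Z$ range over $\delta\cdot\{\frac12,\frac32,\dots,\ell^2-\frac12\}$, and let the other rows be zero. These transfers are then nonzero, and their signs determine $Z$. Take $\delta>0$ so small that Step 3 applies to all these $Z$. Fix $W$ and the gains for each pair consisting of a schedule and such a $Z$. This gives a finite family of at least $(\ell^3/e)^{r^2}$ networks.

To read the schedule, add nodes $\beta_p$ for the residues $p$ modulo $\ell D$, and sinks $\omega_q$ for the residues $q$ modulo $(\ell+1)D$. For a small $\rho>0$, add arcs $\beta_p\to\sigma_j$ of weight $\rho^{-j}$ whenever $j\equiv p$, and arcs $g_t\to\omega_q$ of weight $\rho^t$ whenever $t\equiv q$. Given $(t,b)$, take $p\equiv t+b$ and $q\equiv t$. The transfer from $\beta_p$ to $\omega_q$ is the sum of $\rho^{t'-j}R_{t'j}$ over
\[
j\equiv t+b\pmod{\ell D},\qquad t'\equiv t\pmod{(\ell+1)D}.
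\]
Every term has $j-t'\equiv b\pmod D$. By (\ref{eq:R}), the terms with $j-t'>b$ vanish. If $j-t'=b$, then $t'\equiv t$ modulo $\ell(\ell+1)D>T$, so $t'=t$. The transfer is therefore $\rho^{-b}\kappa_b(x_{tb}+o(1))$ as $\rho\to0$.

Now add a node $\beta'_{p'}$ for each residue $p'$ modulo $D$. Join it to every $\omega_q$ with weight $\rho^{-b}\kappa_b$, where $0\le b<D$ and $b\equiv p'-q\pmod D$. For each $p$ and each $1\le i\le\ell$, add a source with an arc of weight $1$ to $\beta_p$ and an arc of weight $1/(i+\frac12)$ to $\beta'_{p\bmod D}$. With $p,q$ chosen from $(t,b)$ as above, the transfer from this source to $\omega_q$ is
\[
\rho^{-b}\kappa_b\Bigl(x_{tb}+\frac1{i+1/2}+o(1)\Bigr).
\]
By (\ref{eq:follow}), the number $x_{tb}+1/(i+\frac12)$ is negative if $1\le c_{tb}\le i$ and positive otherwise. Fix $\rho$ small enough for the whole family. These transfers are then nonzero, and their signs determine the schedule.

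Neither of the two additions changes the transfers used by the other, and (\ref{eq:size}) still holds. For any two networks of the family, there is now a source-sink pair at which their transfers have strictly opposite signs.

\step{Step 6: removing all negative weights but one.} We carry signals with a nonnegative offset and subtract it at the end, much as Turakainen \cite{tur} does for weighted automata. The point that needs care is that the main arcs must not be duplicated.

Let $\chi$ be the sum of all source variables. For each node $\nu$, carrying the linear form $f_\nu$, we build nodes $\nu^+$ and $\nu^-$ carrying $\pm f_\nu+\lambda^\pm_\nu\chi$ with $\lambda_\nu^\pm\ge0$, using only positive weights. Given $q$ nodes, the $q$ sums that omit one of them can be computed from prefix and suffix sums, with $O(q)$ nodes and arcs of weight $1$. For a source $\nu$, let $\nu^+=\nu$ and let $\nu^-$ be the sum of the other sources. Replace each non-main arc $\nu'\to\nu$ of weight $a$ by two arcs of weight $|a|$. These are $\nu'^{\pm}\to\nu^\pm$ if $a>0$, and $\nu'^{\mp}\to\nu^\pm$ if $a<0$. For a main arc, keep only the one of these two arcs that enters $g_t^+$.

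To build the nodes $g_t^-$, divide the times into $T/D$ groups of $D$ consecutive times. By (\ref{eq:mainarcs}), the sum of $-g_t$ over a group is a combination of fewer than $2D$ of the $\sigma_j$. So one new node, with fewer than $2D$ positive arcs from the nodes $\sigma_j^\pm$, carries this sum plus a nonnegative multiple of $\chi$. Let $g_t^-$ be the sum of that node and the nodes $g_{t'}^+$ with $t'\ne t$ in the group. This takes $O(T)$ nodes and arcs in all. It creates no cycle, because by (\ref{eq:causal}) the $\sigma_j$ used by a group depend only on earlier groups.

Finally, compute $\chi$ at a new node, and join this node to another new node $\chi'$ by an arc of weight $-1$. Replace each sink $\nu$ by a new sink carrying $\nu^++\lambda^+_\nu\chi'$. Delete all arcs of weight zero. The source-sink transfers are unchanged, (\ref{eq:size}) still holds, and exactly one weight is negative. Moreover, all networks of the family have the same nodes, and their arcs lie in one acyclic digraph with $O(r^2+T^{1+\eta/2})$ arcs.

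\step{Step 7: from networks to matrices.} Replace each node $\nu$ by vertices $\nu_{\rm in}$ and $\nu_{\rm out}$, joined by an edge of weight $1$. Replace each positive arc $\nu'\to\nu$ by an edge $\nu'_{\rm out}\nu_{\rm in}$ of the same weight. Replace the negative arc by the {\em special edge} $\chi_{\rm out}\chi'_{\rm out}$, of weight $1$. Number the vertices along a common topological order of the networks, with $\nu_{\rm in}$ just before $\nu_{\rm out}$. Let $U$ be the strictly upper triangular matrix of edge weights.

An entry of $(I+U)^{-1}=\sum_j(-U)^j$ is a sum over increasing paths, in which each edge contributes minus its weight. A positive arc corresponds to two edges, and the negative arc to one. So the entry indexed by the out-vertices of a source and a sink equals the transfer between them.

Suppose that there are at most $n$ vertices, and add isolated in-vertices to reach $n$. Fix a spanning tree of the complete bipartite graph between in-vertices and out-vertices. Add its missing edges to $U$, with positive weights so small that no nonzero entry of $(I+U)^{-1}$ changes sign. Without the special edge, the graph is now connected and bipartite.

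For $\zeta>0$, define $A$ by $a_{ii}=1$ and $a_{ij}=a_{ji}=\zeta^{j-i}U_{ij}$ for $i<j$. For small $\zeta$ this matrix is nonnegative and strictly diagonally dominant, hence positive definite. With $\Lambda=\diag(\zeta^i)$ we have $\Lambda A\Lambda^{-1}\to I+U$ as $\zeta\to0$, and so $\Lambda A^{-1}\Lambda^{-1}\to(I+U)^{-1}$. For small $\zeta$, the matrix $A^{-1}$ therefore has the sign of $(I+U)^{-1}$ wherever the latter is nonzero. By Step 5, the networks of the family give at least $(\ell^3/e)^{r^2}$ distinct sign matrices $S(A^{-1})$.

\step{Step 8: choice of parameters.} By (\ref{eq:size}), there is $C_1=C_1(\eta)\ge1$ such that the construction needs at most $C_1T$ vertices and at most $r^2+C_1(Dr+T^{1+\eta/2})+n$ edges. We may assume that $n^2/m$, and hence $n$, exceeds any given constant depending on $\eta$. Otherwise the claimed bound is at most $1$ for small $c_\eta$, and a tree with one added edge suffices.

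Let $\ell$ be the largest even integer not exceeding $n/(2C_1\sqrt m)$. Put $\vartheta=2C_1(1/\ell+n^{-\eta/2})$, which is small. Let $D$ be the largest integer for which $r=D\ell/2$ satisfies $r^2\le(1-\vartheta)m$. Since $\ell\sqrt m\le n\le mn^{-\eta}$, we have
\[
r^2\ge(1-\vartheta)m-\ell\sqrt m\ge(1-\vartheta-n^{-\eta})m .
\]
In particular $D\ge1$, and $(m-r^2)\log\ell=O(m)$ because $\ell\le n$. The number of vertices needed is at most $2C_1r\ell\le n$. Since $Dr=2r^2/\ell$ and $T\le n$, the number of edges is at most $r^2+\vartheta m\le m$.

All the graphs produced in Step 7 are subgraphs of one graph with $O(m)$ edges. So one graph $\Gamma$ is shared by a fraction $e^{-O(m)}$ of the matrices. As $\ell\ge n/(4C_1\sqrt m)$, we conclude that
\[
N(\Gamma)\ge e^{-O(m)}\ell^{3r^2}\ge e^{-O(m)}\ell^{3m}\ge(c_\eta n^2/m)^{3m/2}.\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:main}). Taking $m$ to be a small multiple of $n^2$ shows that one added edge can raise the number of patterns from $1$ to $2^{\Omega(n^2)}$. Some restriction on $m$ is needed in Theorem \ref{thm:lower}, since a connected graph with $n-1$ edges allows only one pattern. We have not determined the maximum for $m=n^{1+o(1)}$, where the auxiliary arcs in (\ref{eq:size}) are no longer negligible.

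\medskip
{\em Remark 2:} Symmetric nonnegative diagonally dominant matrices are completely positive \cite{kay}. So (\ref{eq:main}) also holds when only completely positive matrices are counted. It holds as well for the three-valued patterns of \cite{shaked}, since Theorem \ref{thm:upper} allows the sign $0$.

\begin{thebibliography}{99}

\bibitem{fiedler} M.~Fiedler, Old and new about positive definite matrices, {\em Linear Algebra Appl.} 484 (2015).

\bibitem{royxue} S.~Roy and M.~Xue, Sign patterns of inverse doubly-nonnegative matrices, {\em Linear Algebra Appl.} 610 (2021); arXiv:1903.04141.

\bibitem{shaked} N.~Shaked-Monderer, Sign patterns of inverse doubly nonnegative matrices and inverse completely positive matrices, presented at MatTriad 2023.

\bibitem{warren} H.~E.~Warren, Lower bounds for approximation by nonlinear manifolds, {\em Trans. Amer. Math. Soc.} 133 (1968).

\bibitem{kaz} B.~Ya.~Kazarnovskii, Newton polyhedra and the B\'ezout formula for matrix-valued functions of finite-dimensional representations, {\em Funct. Anal. Appl.} 21 (1987).

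\bibitem{brion} M.~Brion, Groupe de Picard et nombres caract\'eristiques des vari\'et\'es sph\'eriques, {\em Duke Math. J.} 58 (1989).

\bibitem{vdw} B.~L.~van der Waerden, On Hilbert's function, series of composition of ideals and a generalization of the theorem of B\'ezout, {\em Proc. Roy. Acad. Amsterdam} 31 (1928).

\bibitem{heintz} J.~Heintz, Definability and fast quantifier elimination in algebraically closed fields, {\em Theoret. Comput. Sci.} 24 (1983).

\bibitem{mmmsv} L.~Manivel, M.~Micha{\l}ek, L.~Monin, T.~Seynnaeve and M.~Vodi\v cka, Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming, arXiv:2011.08791.

\bibitem{sottile} F.~Sottile, The special Schubert calculus is real, {\em Electron. Res. Announc. Amer. Math. Soc.} 5 (1999).

\bibitem{hoeven} J.~van der Hoeven, New algorithms for relaxed multiplication, {\em J. Symbolic Comput.} 42 (2007).

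\bibitem{ct} J.~W.~Cooley and J.~W.~Tukey, An algorithm for the machine calculation of complex Fourier series, {\em Math. Comp.} 19 (1965).

\bibitem{blue} L.~I.~Bluestein, A linear filtering approach to the computation of discrete Fourier transform, {\em IEEE Trans. Audio Electroacoust.} 18 (1970).

\bibitem{tur} P.~Turakainen, Generalized automata and stochastic languages, {\em Proc. Amer. Math. Soc.} 21 (1969).

\bibitem{kay} M.~Kaykobad, On nonnegative factorization of matrices, {\em Linear Algebra Appl.} 96 (1987).

\end{thebibliography}

\end{document}
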